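# Monotone Item Response Models with Finitely Many Items: Identification Limits and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A test has $n$ binary items whose success probabilities are nondecreasing functions of one latent trait. The law of the responses does not determine these functions. Douglas (2001) showed that, under bounds on their derivatives, the ambiguity vanishes as $n\to\infty$. Its size at a given $n$ has remained open, and we determine its order. If two monotone models have the same response law, the $L_1$ distances between their item functions *sum* to at most a universal constant. Nothing beyond monotonicity is assumed, and the sum can reach $n/(n+1)$. The average item is therefore identified to order $1/n$, although the raw score typically measures the trait only to order $n^{-1/2}$. For $\beta$-smooth items on a discriminating test, each item is identified in sup-norm to the exact order $n^{-\beta}$. With $N\ge n^{3/2+\eta}$ respondents, the minimax average $L_1$ error over all monotone models has order $1/n+1/\sqrt{n\log N}$. The proofs adapt an idea of Li and Yang (2026): on an ordered set, a multi-affine product with roots matched to the coordinates is dominated by a function of one variable.

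## 1 Introduction

A test with $n$ yes/no items is given to a very large population, and each item becomes easier as one hidden trait increases. More respondents reveal the $2^n$ probabilities of the answer patterns as precisely as we like. But the model contains $n$ unknown functions, so some ambiguity remains. How much? And how close to that limit can a finite sample come? We answer both questions up to constant factors, the second when the sample is somewhat larger than $n^{3/2}$.

**Monotone items on one trait.** The model is the monotone homogeneity model of Mokken (1971), also called the monotone unidimensional latent variable model (Holland and Rosenbaum, 1986). It is the basic model of nonparametric item response theory, and it contains the Rasch, logistic and normal-ogive models. On the percentile scale the trait $\theta$ is uniform. Given $\theta$, item $j$ is answered correctly with probability $P_j(\theta)$, independently of the other items.

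Douglas (2001) proved that two models with the same response law have uniformly close item functions as $n\to\infty$, provided their derivatives are bounded above and below. He (2024) relaxed these conditions. Both theorems are qualitative. Their proofs use the raw score as a proxy for $\theta$, and that proxy has resolution $n^{-1/2}$. To our knowledge, the true size of the identified set was known only for identical items, where the question is a moment problem in one variable (Lord, 1969; Tian et al., 2017).

**What the data determine: everything but a bounded total.** For every $n$ and any two monotone models $P,Q$ with the same response law (Theorem 3.1),
$$
\sum_{j=1}^n\int_0^1|P_j(\theta)-Q_j(\theta)|\,d\theta\ \le\ C. \tag{1.1}
$$
The items may jump, be flat, and differ arbitrarily from one another. In particular, the law of the true score $\sum_jP_j(\theta)$ is identified to within a bounded number of score points. The standard error of an individual's score is typically of order $\sqrt n$ points.

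**What a sample delivers: a logarithmic approach to the limit.** With $N\ge n^{3/2+\eta}$ respondents, the minimax error per item has order
$$
\frac1n+\frac1{\sqrt{n\log N}} \tag{1.2}
$$
(Theorem 4.2). This is also the rate for identical items (Vinayak et al., 2019), so allowing $n$ different unknown functions costs only a constant factor.

**Contributions (Table 1).**

1. **Identification under monotonicity alone** (Theorem 3.1, Corollary 3.2). The bound (1.1) is sharp in order and extends to ordinal and continuous responses.
2. **The rate in Douglas's theorem** (Theorem 3.8). Each item is identified in sup-norm to order $1/n$ under derivative bounds, and to order $n^{-\beta}$ under $\beta$-smoothness. The conditions are needed only locally.
3. **The minimax rate** (Theorem 4.2). One estimator attains (1.2) for every $\eta>0$, and the exponent $3/2$ cannot be lowered.

| Result | Respondents | Class | Loss | Exact order |
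|---|---|---|---|---|
| Thm. 3.1 | $N=\infty$ | monotone | average $L_1$ | $1/n$ |
| Thm. 3.8 | $N=\infty$ | $\beta$-regular | worst item, sup-norm | $n^{-\beta}$ |
| Thm. 4.2 | $N\ge n^{3/2+\eta}$ | monotone | average $L_1$ | $1/n+1/\sqrt{n\log N}$ |

*Table 1. Summary of results. The entry $N=\infty$ means that the response law is known.*

**Related work.** Our method starts from Li and Yang (2026), who study recalibration maps drawn from an unknown prior. Binary data identify expectations of multi-affine polynomials only, so the classical extremal polynomials in one variable are not directly available. Li and Yang match one Chebyshev root to each coordinate of a *sorted* vector. They show that the resulting product is dominated by its values on the diagonal, which confines one unidentified moment.

Our order runs in the other direction. The vector $P(\theta)$ is not sorted, but any two such vectors are comparable. Their lemma therefore does not apply, and we prove a counterpart with complex roots. Appendix A discusses further related work.

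**Scope and organization.** The trait is one-dimensional, and the constants are not optimized. Section 2 fixes the setting. Section 3 treats identification and Section 4 estimation. Section 5 lists open problems. Appendices B and C contain the proofs.

## 2 Setting

The letters $c,C$ denote positive constants that may change from line to line. They are universal unless a dependence is stated.

### 2.1 The model

**Definition 2.1 (Model).** Let $\mathcal M_n$ be the set of tuples $P=(P_1,\dots,P_n)$ of nondecreasing functions $(0,1)\to[0,1]$. A respondent has an unobserved trait $\theta$, uniform on $(0,1)$. Given $\theta$, the responses $Y_j\sim\mathrm{Bern}(P_j(\theta))$ are independent. The *response law* $\mathcal L_P$ is the law of $Y\in\{0,1\}^n$, with expectation $\mathbb E_P$. The *true score* is $S_P=\sum_jP_j$, and the *raw score* is $Y_+=\sum_jY_j$.

Uniformity is a normalization: every real trait, with or without atoms, is distributed as a nondecreasing function of a uniform variable.

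### 2.2 The identified set and the risk

**Definition 2.2.** Put $\Delta(P,Q)=\sum_j\int_0^1|P_j-Q_j|\,d\theta$, and write $P\sim Q$ if $\mathcal L_P=\mathcal L_Q$. The *identification diameter* and the *minimax risk* are
$$
\mathrm{Diam}_n=\sup_{P\sim Q}\Delta(P,Q),\qquad
\mathfrak R_{n,N}=\inf_{\widehat P}\sup_{P\in\mathcal M_n}\frac1n\,\mathbb E\,\Delta(\widehat P,P),
$$
where $\widehat P$ is computed from $N$ independent draws from $\mathcal L_P$.

### 2.3 Multi-affine polynomials and paths

A polynomial $H$ on $\mathbb R^n$ is *multi-affine* if it has degree at most one in each variable. For such $H$, conditional independence gives
$$
\mathbb E_PH(Y)=\int_0^1H(P(\theta))\,d\theta . \tag{2.1}
$$
A *path* is a coordinatewise nondecreasing map $\gamma:[0,n]\to[0,1]^n$ with $\sum_j\gamma_j(s)=s$. Every path satisfies $\|\gamma(s)-\gamma(s')\|_1=|s-s'|$.

**Lemma 2.3.** For every $P\in\mathcal M_n$ there is a path $\gamma$ with $P=\gamma\circ S_P$.

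*Proof.* The closure of $P((0,1))\cup\{\mathbf 0,\mathbf 1\}$ is compact and totally ordered. On it the coordinate sum is injective and order preserving. Let $\gamma$ be the inverse of the sum on its range, and interpolate linearly across the gaps of that range. ∎

## 3 What the data determine: the identified set

This section takes the response law as known. In one sentence: multi-affine polynomials can imitate a step along a path within a bounded number of score points, so equivalent models must place their mass within a bounded distance of each other.

### 3.1 A constant bound

**Theorem 3.1 (Identification under monotonicity alone).** There is a universal constant $C$ such that, for every $n\ge1$,
$$
\frac n{n+1}\ \le\ \mathrm{Diam}_n\ \le\ C .
$$

**Why it is true.** Let $D(a)$ be the $\ell_1$ distance between the two paths at true score $a$. Their Euclidean distance there is at most $\sqrt{D(a)}$. Proposition 3.6 gives one polynomial that imitates a step on both paths, with width of order $1+\sqrt{D(a)}$.

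The step is at $a$ on the first path. On the second path it can be put at either of $a\pm D(a)/4$. By (2.1), the second model then has little mass between these two points. On average over $a$ this says $D\lesssim1+\sqrt D$, which forces $D\lesssim1$.

**Corollary 3.2 (True scores and general responses).**

(a) If $P\sim Q$, the laws of $S_P(\theta)$ and $S_Q(\theta)$ are within Wasserstein-1 distance $C$.

(b) Let real responses $X_1,\dots,X_n$ be independent given $\theta$, with $P_j^x(\theta)=\mathbb P(X_j>x\mid\theta)$ nondecreasing in $\theta$ for all $j$ and $x$. Two such models with the same law of $X$ satisfy
$$
\sum_j\sup_x\|P_j^x-Q_j^x\|_{L_1}\le C.
$$

*Proof.* For (a), couple the two scores through $\theta$. For (b), apply Theorem 3.1 to $Y_j=\mathbf 1\{X_j>x_j\}$ and take the supremum over $x_1,\dots,x_n$. ∎

**Remark 3.3 (Scope of Theorem 3.1).**

(a) Monotonicity is needed. Take $P_j\equiv1/2$ and let $Q_j(\theta)$ be the $j$-th binary digit of $\theta$. The response laws agree, but $\Delta(P,Q)=n/2$.

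(b) A prescribed item need not be nearly identified. If all other items are constant, the data reveal only $\int P_1$.

### 3.2 Domination along a path

**Lemma 3.4 (Domination).** Let $z\in\mathbb C$ with $0<|z|=r\le1/28$, and let $\sigma\in\{\pm1\}^n$. Let $d,u\in\mathbb R^n$ be such that $u$ and $d+u$ lie in $[-1,1]^n$ and $u_j\operatorname{Re}z\le0$ for all $j$. Then
$$
\log\prod_{j=1}^n\big|1+z(1+2\mathrm i\sigma_j)(d_j+u_j)\big|\ \le\ -\tfrac12|\operatorname{Re}z|\,\|u\|_1+A_\sigma(u)+B_\sigma(d),
$$
where
$$
A_\sigma(u)=2r|\langle\sigma,u\rangle|-\tfrac12r^2\|u\|_2^2,\qquad
B_\sigma(d)=r\Big|\sum_jd_j\Big|+2r|\langle\sigma,d\rangle|+15r^2\|d\|_2^2 .
$$

**Lemma 3.5 (One choice of signs serves a whole path).** Let $u:[0,t_0]\to\mathbb R^n$ be continuous and coordinatewise nondecreasing, with $u(0)=0$. For independent uniform signs $\sigma_j$,
$$
0\le\mathbb E\sup_tA_\sigma(u(t))\le4\pi .
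$$

**Proof idea.** For imaginary $z$, the product $\prod_j(1+zu_j)$ oscillates with the score $\sum_ju_j$. Its modulus, however, grows like $\exp(r^2\|u\|_2^2/2)$. The factor $1\pm2\mathrm i$ reverses the sign of this exponent, because $\operatorname{Re}(1\pm2\mathrm i)^2=-3$. The price is the linear term $\langle\sigma,u\rangle$. Along a path, that term is controlled by a Brownian motion run with the clock $\|u\|_2^2$, and the negative drift absorbs it.

### 3.3 Step polynomials

**Proposition 3.6 (A step on two paths).** Let $\gamma,\gamma'$ be paths, $a,b\in[0,n]$ and $\ell\ge1$, with
$$
|a-b|\le\tfrac13\|\gamma(a)-\gamma'(b)\|_1,\qquad\|\gamma(a)-\gamma'(b)\|_2\le\ell .
$$
For each integer $k\ge1$ there is a real multi-affine polynomial $H$ with the following properties. Let $(g,s_0)$ be either $(\gamma,a)$ or $(\gamma',b)$, let $s\in[0,n]$, and put $\varepsilon=C_k(1+|s-s_0|/\ell)^{-k}$, where $C_k$ depends only on $k$. Then:

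(i) $|H(g(s))-\mathbf 1\{s>s_0\}|\le\varepsilon$.

(ii) $|H(x)-H(g(s))|\le(e^{\|x-g(s)\|_1}-1)\,\varepsilon$ for all $x\in[0,1]^n$.

(iii) If $Y$ has independent Bernoulli coordinates with mean $g(s)$, then $\mathbb E(H(Y)-\mathbf 1\{s>s_0\})^2\le e^{n/\ell^2}\varepsilon^2$.

If $\ell\le3n$, then $H$ belongs to a finite set $\mathcal H_{n,k}$ that depends only on $(n,k)$ and satisfies $\log|\mathcal H_{n,k}|\le Cn\log(2n)$.

**Proof idea.** The first hypothesis puts $\gamma(a)$ and $\gamma'(b)$ on one level set of a weighted score with weights in $[1/2,1]$. We centre the product of Lemma 3.4 near $\gamma(a)$. Its average over the circle $|z|=r$ is $1$. After damping near the imaginary axis, the right half-circle contributes little below the level set, and the left half-circle contributes little above it.

### 3.4 Smooth items: the rate in Douglas's theorem

**Definition 3.7 (Regular models).** Let $I\subseteq(0,1)$ be an open interval, $\beta\ge1$ and $L\ge2$. A model $P\in\mathcal M_n$ is *$(\beta,L)$-regular on $I$* if:

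- each $P_j$ is $L$-Lipschitz on $I$;
- on every subinterval of $I$ of length $h$, each $P_j$ is within $Lh^\beta$ of a polynomial of degree less than $\beta$;
- $S_P(\theta')-S_P(\theta)\ge n(\theta'-\theta)/L$ for all $\theta<\theta'$ in $I$.

For $\rho>0$, let $I_\rho$ be the set of points of $(0,1)$ at distance at least $\rho$ from $(0,1)\setminus I$. If $I=(0,1)$, then $I_\rho=(0,1)$.

**Theorem 3.8 (Identification of each item).** If $P\sim Q$ are both $(\beta,L)$-regular on $I$, then
$$
\max_j\sup_{\theta\in I_\rho}|P_j(\theta)-Q_j(\theta)|\ \le\ C(\beta,L,I,\rho)\,n^{-\beta}.
$$
If $I_\rho$ has nonempty interior, then for all large $n$ some such pair has left side at least $c(\beta,I,\rho)\,n^{-\beta}$.

Two-sided derivative bounds give the case $\beta=1$. Only the average slope must be bounded below, and nothing but monotonicity is required outside $I$.

**Proof idea.** Multiply item $j$ by a step polynomial in the other items. This shows that a primitive of $P_j-Q_j$ is smaller than $\max_i|P_i-Q_i|$ by a factor of order $1/n$. The largest differences must therefore oscillate at scale $1/n$, and a $\beta$-smooth function that does so has size $O(n^{-\beta})$.

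## 4 What a sample delivers: the minimax rate

Now the response law must be estimated. In one sentence: a step of width $\ell$ has second moment at most of order $e^{n/\ell^2}$, so $N$ respondents can afford width $\sqrt{n/\log N}$.

### 4.1 The procedure

**Definition 4.1.** Let $\mathcal F$ be the set of functions $y\mapsto H(y)-\mathbf 1\{y_+>m\}$ with $H\in\mathcal H_{n,4}$ and $m\in\{0,\dots,n\}$. Put
$$
K=\lceil8\log(N|\mathcal F|)\rceil,\qquad t=2\lfloor N/K\rfloor^{-1/2},\qquad t'=\sqrt{2\log N/N}.
$$
Form $K$ disjoint blocks of $\lfloor N/K\rfloor$ respondents, and let $\widehat m_f$ be a median of the block means of $f$. A model $Q\in\mathcal M_n$ is *accepted* if:

1. $|\mathbb E_Qf-\widehat m_f|\le t\,(\mathbb E_Qf^2)^{1/2}$ for every $f\in\mathcal F$;
2. the distribution function of $Y_+$ under $Q$ is uniformly within $t'$ of the empirical one.

The estimator $\widehat P$ is any accepted model. If there is none, or if $K>N$, it is an arbitrary model.

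### 4.2 The rate

**Theorem 4.2 (Minimax rate).** For every $\eta>0$ there is $C_\eta$ such that, for all $n\ge1$ and $N\ge\max\{2,n^{3/2+\eta}\}$,
$$
c\Big(\frac1n+\frac1{\sqrt{n\log N}}\Big)\ \le\ \mathfrak R_{n,N}\ \le\ C_\eta\Big(\frac1n+\frac1{\sqrt{n\log N}}\Big).
$$
The estimator of Definition 4.1, which does not use $\eta$, attains the upper bound.

**Remark 4.3 (The exponent $3/2$).** Even with the traits observed, each item poses a monotone regression problem. The standard Assouad construction (Tsybakov, 2009), with about $N^{1/3}$ bumps per item, gives $\mathfrak R_{n,N}\ge cN^{-1/3}$. For $N\le n^{3/2}$ and $N\to\infty$, this is of larger order than (1.2).

## 5 Discussion

### 5.1 Two scales

Measuring one respondent and identifying a population happen at different scales, $n^{-1/2}$ and $1/n$. Non-identification is thus a smaller obstacle than measurement error suggests. In the worst case, reaching the finer scale takes a sample exponential in $n$. For long tests and polynomial sample sizes, sampling is the binding constraint.

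### 5.2 Open problems

**1. The constant.** Determine $\sup_n\mathrm{Diam}_n$. Are identical items the worst case?

**2. Several traits.** With two or more traits, the vectors $P(\theta)$ are no longer totally ordered. Both Lemma 3.4 and Lemma 3.5 use that order.

**3. Computation.** Can the rate (1.2) be attained in polynomial time? Does nonparametric maximum likelihood attain it?

## A Related work and limitations

### A.1 Extended related work

**Long tests.** Junker and Ellis (1997) characterize the model for infinite item sequences. Ramsay (1991) estimates item functions by smoothing against ranked scores, and Douglas (1997) proves consistency of this approach. Williams (2019) obtains identification in the limit of many binary proxies in an econometric model.

Flammarion et al. (2019) estimate a matrix whose columns are monotone after an unknown permutation of the rows. In our notation, their root mean squared error is $N^{-1/3}+n^{-1/2}$ up to logarithms. Their target includes each respondent's position, while ours is the item functions alone.

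**Mixtures of product laws.** With few latent classes, the parameters are generically identified (Allman et al., 2009). Chen and Moitra (2019) use multilinear moments to learn the law of such a mixture. We place no bound on the number of classes and assume no genericity.

**Borrowed tools.** The use of matched-root multi-affine products on an ordered set is from Li and Yang (2026). Splitting a circle in two and damping with $1+z^2/r^2$ is the device of Newman (1980). Lemma B.1(c) is an analogue of the Chebyshev–Markov–Stieltjes inequalities. The two measures in Lemma B.2 are classical and also appear in Li and Yang. The lower bound of Theorem 4.2 is essentially that of Tian et al. (2017) and Vinayak et al. (2019), and we include a proof for completeness. For median-of-means estimation see Lugosi and Mendelson (2019).

### A.2 Scope and limitations

Our constants contain the factor $e^{51}$, so the results give orders and not usable numerical bounds. The estimator is not claimed to be computationally efficient. We do not determine the minimax rate for $N\le n^{3/2+o(1)}$. Theorem 3.8 requires both models to be regular.

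## B Proofs for the identified set

### B.1 Domination and signs

*Proof of Lemma 3.4.* Write $z=x+\mathrm iy$, $v=d+u$ and $\zeta_j=z(1+2\mathrm i\sigma_j)v_j$. Since $|\zeta_j|\le\sqrt5\,r<1/2$,
$$
\log|1+\zeta_j|\le\operatorname{Re}\zeta_j-\tfrac12\operatorname{Re}(\zeta_j^2)+|\zeta_j|^3 .
$$
We have $\operatorname{Re}\zeta_j=(x-2\sigma_jy)v_j$ and
$$
\operatorname{Re}(\zeta_j^2)=(3r^2-6x^2-8\sigma_jxy)v_j^2\ge(3r^2-14r|x|)v_j^2 .
$$
Also $|\zeta_j|^3\le5^{3/2}r^3v_j^2\le\frac12r^2v_j^2$. Summing over $j$,
$$
\sum_j\log|1+\zeta_j|\le x\sum_jv_j+2r|\langle\sigma,v\rangle|+7r|x|\,\|v\|_2^2-r^2\|v\|_2^2 .
$$
The sign hypothesis gives $x\sum_ju_j=-|x|\,\|u\|_1$. Since $\|u\|_2^2\le\|u\|_1$ and $14r\le1/2$,
$$
7r|x|\,\|v\|_2^2\le14r|x|\big(\|u\|_2^2+\|d\|_2^2\big)\le\tfrac12|x|\,\|u\|_1+14r^2\|d\|_2^2 .
$$
Finally, $\|v\|_2^2\ge\frac12\|u\|_2^2-\|d\|_2^2$. Substituting these bounds proves the lemma. ∎

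*Proof of Lemma 3.5.* We use the inequality of Slepian (1962). Let $X,X'$ be centred Gaussian vectors with equal variances and $\mathbb EX_sX_t\ge\mathbb EX'_sX'_t$ for all $s,t$. Then, for any thresholds $c_t$,
$$
\mathbb P(\exists t:X_t>c_t)\le\mathbb P(\exists t:X'_t>c_t).
$$
This extends to continuous processes by approximation.

Put $v(t)=\|u(t)\|_2^2$ and $\lambda=r/4$. Let $Z$ be a standard Gaussian vector and realize $\sigma=\operatorname{sign}Z$, so that $\sigma=\sqrt{\pi/2}\,\mathbb E[Z\mid\sigma]$. Monotonicity gives $\langle u(s),u(t)\rangle\ge\min\{v(s),v(t)\}$. The right side is the covariance of $W_{v(s)}$ and $W_{v(t)}$ for a Brownian motion $W$. By Jensen's and then Slepian's inequality,
$$
\mathbb E\sup_t\big(\langle\sigma,u(t)\rangle-\lambda v(t)\big)
\le\mathbb E\sup_t\big(\sqrt{\tfrac\pi2}\langle Z,u(t)\rangle-\lambda v(t)\big)
\le\mathbb E\sup_{v\ge0}\big(\sqrt{\tfrac\pi2}W_v-\lambda v\big).
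$$
The last supremum is exponential with mean $\pi/(4\lambda)=\pi/r$. The same bound holds for $-\sigma$, and both suprema are nonnegative because $u(0)=0$. Add the two bounds and multiply by $2r$. ∎

### B.2 Proof of Proposition 3.6

**Step 1 (weights and centre).** Let $e=\gamma'(b)-\gamma(a)$. Let $e^+$ and $e^-$ be the sums of the positive and negative parts of its coordinates. The hypothesis reads $|e^+-e^-|\le(e^++e^-)/3$, so the larger sum is at most twice the smaller. Reducing the weights on the larger side gives $\bar w\in[1/2,1]^n$ with $\langle\bar w,e\rangle=0$. If $e=0$, take $\bar w=\mathbf 1$.

Round $\bar w$ to $w\in[1/2,1]^n\cap\frac1{2n}\mathbb Z^n$, so that $|\langle w,e\rangle|\le1$. Round $\gamma(a)$ to $p\in[0,1]^n\cap\frac1n\mathbb Z^n$, so that $\|p-\gamma(a)\|_1\le1$. For each of the two pairs $(g,s_0)$ define
$$
d_j=w_j(g_j(s_0)-p_j),\qquad u_j(s)=w_j(g_j(s)-g_j(s_0)).
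$$
Then $|\sum_jd_j|\le2$ and $\|d\|_2\le2\ell$. Moreover $(s-s_0)u_j(s)\ge0$ for all $j$, and $\|u(s)\|_1\ge|s-s_0|/2$. Put $r=1/(28\lceil\ell\rceil)$.

**Step 2 (signs).** For each pair consider the three nonnegative variables
$$
\sup_{s\ge s_0}A_\sigma(u(s)),\qquad\sup_{s\le s_0}A_\sigma(u(s)),\qquad B_\sigma(d).
$$
The first two have mean at most $4\pi$, by Lemma 3.5 and $A_\sigma(-u)=A_\sigma(u)$. The third has mean at most $\frac1{14}+\frac17+\frac{15}{196}<0.3$. Since $16\pi+0.6<51$, some $\sigma$ makes the sum of all six variables at most $51$. Fix it, and set
$$
\chi(z;x)=\prod_{j=1}^n\big(1+z(1+2\mathrm i\sigma_j)w_j(x_j-p_j)\big).
$$
By Lemma 3.4, whenever $|z|=r$ and $(s-s_0)\operatorname{Re}z\le0$,
$$
|\chi(z;g(s))|\le e^{51}\exp\big(-\tfrac14|\operatorname{Re}z|\,|s-s_0|\big). \tag{B.1}
$$

**Step 3 (the polynomial and part (i)).** Define the real multi-affine polynomial
$$
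H(x)=\operatorname{Re}\frac1{2\pi}\int_{-\pi/2}^{\pi/2}(1+e^{2\mathrm i\varphi})^k\,\chi(re^{\mathrm i\varphi};x)\,d\varphi .
$$
The integrand is a polynomial in $e^{\mathrm i\varphi}$ with constant term $1$. Hence $1-H(x)$ is the same expression over $[\pi/2,3\pi/2]$. Use the first representation if $s\le s_0$ and the second if $s>s_0$. In each case (B.1) holds on the arc used.

Put $\xi=|\cos\varphi|$ and $\tau=r|s-s_0|/4\ge|s-s_0|/(224\ell)$. At $x=g(s)$ the integrand has modulus at most
$$
e^{51}(2\xi)^ke^{-\xi\tau}\le e^{51}2^k\min\{1,k!\,\tau^{-k}\}\le\varepsilon
$$
for a suitable $C_k$. This proves (i).

**Step 4 (the remaining claims).** On $[0,1]^n$ each factor of $\chi$ has modulus at least $1-\sqrt5\,r>0.9$. So the ratio of the $j$-th factors at $x$ and at $g(s)$ is within $|x_j-g_j(s)|$ of $1$. Hence
$$
|\chi(z;x)-\chi(z;g(s))|\le(e^{\|x-g(s)\|_1}-1)\,|\chi(z;g(s))| ,
$$
and integration over the same arc gives (ii).

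For (iii), let $f_j$ be the $j$-th factor at $g(s)$. By independence,
$$
\mathbb E|\chi(z;Y)|^2=\prod_j\big(|f_j|^2+5r^2w_j^2\operatorname{Var}Y_j\big)\le e^{2nr^2}|\chi(z;g(s))|^2 .
$$
Apply Minkowski's inequality on the arc and use $2r^2\le\ell^{-2}$.

Finally, $H$ is determined by $(p,w,\sigma,\lceil\ell\rceil)$. For $\ell\le3n$ there are at most $3n\,2^n(n+1)^{2n}$ such choices, and they define $\mathcal H_{n,k}$. ∎

### B.3 Comparing two models

Let $P,Q\in\mathcal M_n$, not necessarily equivalent, have paths $\gamma,\gamma'$. Let $\mu,\nu$ be the laws of their true scores, with distribution functions $F,G$. Fix $\ell_0\in[1,n]$. For $a\in[0,n]$ and $\kappa\in\{-1,0,1\}$ put
$$
D(a)=\|\gamma(a)-\gamma'(a)\|_1,\qquad b_\kappa(a)=a+\tfrac\kappa4D(a),\qquad\ell(a)=2\sqrt{\ell_0^2+D(a)} .
$$
The function $D$ is $2$-Lipschitz and vanishes at $0$ and $n$. So $b_\kappa$ is an increasing bijection of $[0,n]$ with slopes in $[1/2,3/2]$. Put also
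$$
\psi_a(x)=\Big(1+\frac{|x|}{\ell(a)}\Big)^{-4},\qquad
\Psi_\kappa(a)=\int\psi_a(s-a)\,d\mu(s)+\int\psi_a(s-b_\kappa(a))\,d\nu(s),
$$
$$
T_\kappa=\int_0^n|F(a)-G(b_\kappa(a))|\,da,\qquad T=T_{-1}+T_0+T_1 .
$$

**Lemma B.1.**

(a) Each of $\Delta(P,Q)$, $\int D\,d\mu$ and $\int D\,d\nu$ is at most $3T$.

(b) $\int_0^n\Psi_\kappa(a)\,da\le C(\ell_0+\sqrt T)$.

(c) Proposition 3.6 applies with $b=b_\kappa(a)$, $\ell=\ell(a)$ and $k=4$. Its polynomial $H_{a,\kappa}$ lies in $\mathcal H_{n,4}$, and
$$
|F(a)-G(b_\kappa(a))|\le C\Psi_\kappa(a)+|\mathbb E_PH_{a,\kappa}-\mathbb E_QH_{a,\kappa}| .
$$

*Proof.* (a) The scores $S_P,S_Q$ are nondecreasing, so $T_0=\int_0^1|S_P-S_Q|\,d\theta$. If $|a-s|<D(s)/6$, then $D(a)>\frac23D(s)$, and hence $b_{-1}(a)<s<b_1(a)$. By Tonelli's theorem,
$$
\tfrac13\int D\,d\nu\le\int_0^n\big(G(b_1(a))-G(b_{-1}(a))\big)\,da\le T_1+T_{-1}.
$$
Since $D$ is $2$-Lipschitz, $\int D\,d\mu\le\int D\,d\nu+2T_0$. Since $\|P-Q\|_1\le|S_P-S_Q|+D(S_Q)$ at every $\theta$, we have $\Delta(P,Q)\le T_0+\int D\,d\nu$.

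(b) Fix $s$, and put $x=|s-b_\kappa(a)|$ and $\tau=x/\ell(s)$. From $D(a)\le D(s)+2x+D(a)/2$ we get $D(a)\le2D(s)+4x$. As $\ell(s)\ge2$,
$$
\ell(a)^2\le2\ell(s)^2+16x\le9\ell(s)^2(1+\tau).
$$
Thus $1+x/\ell(a)\ge\frac13\sqrt{1+\tau}$, and $\psi_a(x)\le81(1+\tau)^{-2}$. The substitution $b=b_\kappa(a)$ gives
$$
\int_0^n\psi_a(s-b_\kappa(a))\,da\le324\,\ell(s).
$$
Integrate this against $\nu$, and integrate its case $\kappa=0$ against $\mu$. Then use $\ell\le2\ell_0+2\sqrt D$, Jensen's inequality and (a).

(c) The distance $\|\gamma(a)-\gamma'(b_\kappa(a))\|_1$ lies between $\frac34D(a)$ and $\frac54D(a)$. The lower bound gives the first hypothesis of Proposition 3.6. The upper bound gives the second, because $\|\cdot\|_2^2\le\|\cdot\|_1$ on $[-1,1]^n$. Also $\ell(a)\le3n$. Integrate part (i) of the proposition against $\mu$ and $\nu$, and use (2.1). ∎

### B.4 A hard pair

**Lemma B.2.** For every integer $m\ge1$ and every $h\in(0,1]$ there are $P^\pm\in\mathcal M_n$ with
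$$
\Delta(P^+,P^-)=\frac{nh}{m+1},\qquad d_{\mathrm{TV}}(\mathcal L_{P^+},\mathcal L_{P^-})^2\le\sum_{l>m}\binom nlh^{2l}.
$$

*Proof.* Let $\varphi$ be uniform on the even, respectively odd, multiples of $\pi/(m+1)$ modulo $2\pi$. Let $\xi^\pm$ be the quantile functions of $\cos\varphi$ in the two cases. Both sets of angles are regular $(m+1)$-gons, so the two laws have the same moments up to order $m$.

Their atoms alternate, with mass $1/(m+1)$ at $\pm1$ and mass $2/(m+1)$ elsewhere. So their distribution functions differ by exactly $1/(m+1)$ almost everywhere on $(-1,1)$, and $\int|\xi^+-\xi^-|=2/(m+1)$. Take $P_j^\pm=(1+h\xi^\pm)/2$ for all $j$. Then
$$
2^n\mathcal L_{P^\pm}(y)=\sum_{J\subseteq\{1,\dots,n\}}h^{|J|}\Big(\int_0^1(\xi^\pm)^{|J|}\,d\theta\Big)\prod_{j\in J}(2y_j-1).
$$
Cauchy–Schwarz and Parseval's identity under the uniform law on $\{0,1\}^n$ give the second claim. ∎

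### B.5 Proof of Theorem 3.1

Let $P\sim Q$ and take $\ell_0=1$. The last term in Lemma B.1(c) vanishes. Integrating over $a$, summing over $\kappa$ and using part (b) gives $T\le C(1+\sqrt T)$. Since $T$ is finite, it is bounded by a universal constant. By part (a), so is $\Delta(P,Q)$.

For the lower bound take $m=n$ and $h=1$ in Lemma B.2. ∎

### B.6 Proof of Theorem 3.8

Here constants may depend on $(\beta,L,I,\rho)$, and we may assume that $n$ is large. Put
$$
E(\theta)=\|P(\theta)-Q(\theta)\|_1,\qquad u(\theta)=\max_j|P_j(\theta)-Q_j(\theta)| .
$$
The function $E$ is $2Ln$-Lipschitz on $I$, and $\int E\le C$ by Theorem 3.1. Hence $E\le C\sqrt n$ on $I$.

**Step 1 ($E$ is bounded on $I_{\rho/4}$).** Let $\theta_0\in I_{\rho/8}$, $e=E(\theta_0)$ and $a=S_P(\theta_0)$. Use Section B.3 with $\ell_0=1$. Then $F(a)=\theta_0$, $|S_Q(\theta_0)-a|\le e$, $D(a)\le2e$ and $\ell(a)\le C\sqrt{1+e}$.

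Write $\Psi_\kappa(a)$ as an integral over $\theta$. The part over $I$ is at most $C\ell(a)/n$, by the lower bound on the slopes of the scores. Outside $I$, both $|S_P-a|$ and $|S_Q-b_\kappa(a)|$ are at least $cn$, so that part is at most $C(\ell(a)/n)^4$. Lemma B.1(c) therefore gives, for some constant $C_1$,
$$
|G(b_{\pm1}(a))-\theta_0|<h:=C_1\sqrt{1+e}\,/n .
$$

Suppose that $\theta_0\pm h\in(0,1)$. These points then lie in $I$, and they satisfy $S_Q(\theta_0+h)>b_1(a)$ and $S_Q(\theta_0-h)\le b_{-1}(a)$. Since $S_Q$ is $Ln$-Lipschitz on $I$,
$$
a+\tfrac14D(a)-Lnh\le S_Q(\theta_0)\le a-\tfrac14D(a)+Lnh .
$$
So $e\le D(a)+|S_Q(\theta_0)-a|\le5LC_1\sqrt{1+e}$, which gives $e\le C$.

Now take any $\theta_1\in I_{\rho/4}$ and put $e_1=E(\theta_1)$. Obtain $\theta_0\in I_{\rho/8}$ by moving $\theta_1$ a distance $e_1/(4Ln)$ away from the nearer endpoint of $(0,1)$. Then $e_1/2\le e\le3e_1/2$. If $h<e_1/(4Ln)$, the previous paragraph applies. Otherwise $e_1\le4LC_1\sqrt{1+3e_1/2}$. In both cases $e_1\le C$.

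**Step 2 (primitives are small).** Fix an item $j$, a point $\theta_0\in I_{\rho/2}$ and an integer $k\ge\beta+3$. Let $\tilde P,\tilde Q$ be the models with item $j$ deleted. Their true scores have slope at least $n/(2L)$ on $I$. Apply Proposition 3.6 to their paths with $a=b=S_{\tilde P}(\theta_0)$. The two points are within $2E(\theta_0)\le C$ in $\ell_1$, so a constant $\ell$ is allowed.

Write $H_P=H\circ\tilde P$, $H_Q=H\circ\tilde Q$ and $\omega(\theta)=1+n|\theta-\theta_0|$. Outside $I_{\rho/4}$, both $S_{\tilde P}-a$ and $S_{\tilde Q}-a$ have the sign of $\theta-\theta_0$ and modulus at least $cn$. There, by part (i), $H_P$ and $H_Q$ are within $Cn^{-k}$ of $\mathbf 1\{\theta>\theta_0\}$.

On $I_{\rho/4}$ we have $E\le\min\{C,nu\}$. Parts (i) and (ii) then give
$$
|H_Q-\mathbf 1\{\theta>\theta_0\}|\le C\omega^{-k},\qquad|H_P-H_Q|\le Cnu\,\omega^{-k}.
$$
The polynomial $(x_j-P_j(\theta_0))H(x_{-j})$ is multi-affine, so (2.1) yields
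$$
\int_0^1(P_j-Q_j)H_Q\,d\theta+\int_0^1(P_j-P_j(\theta_0))(H_P-H_Q)\,d\theta=0 .
$$
Since $|P_j-P_j(\theta_0)|\le L\omega/n$ on $I$, we obtain
$$
\Big|\int_{\theta_0}^1(P_j-Q_j)\,d\theta\Big|\le C\int_0^1u\,\omega^{1-k}\,d\theta+Cn^{-k}. \tag{B.2}
$$

**Step 3 (interpolation).** Let $\delta(\theta)$ be the distance from $\theta$ to $(0,1)\setminus I_{\rho/2}$, capped at $1$, with $\delta\equiv1$ if that set is empty. Put $W=(1+n\delta)^\beta$ and $U=\sup Wu<\infty$. Since $\delta$ is $1$-Lipschitz, $W(\theta_0)\le W(\theta)\omega(\theta)^\beta$. So (B.2) gives
$$
W(\theta_0)\Big|\int_{\theta_0}^1(P_j-Q_j)\,d\theta\Big|\le\frac{C(U+1)}n\qquad(\theta_0\in I_{\rho/2}). \tag{B.3}
$$
On an interval $J\subseteq I$ of length $h$, the function $f=P_j-Q_j$ is within $2Lh^\beta$ of a polynomial of degree less than $\beta$. Equivalence of norms on such polynomials gives
$$
\sup_J|f|\le\frac Ch\sup_{\theta_0\in J}\Big|\int_{\theta_0}^1f\,d\theta\Big|+Ch^\beta . \tag{B.4}
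$$

Let $\Lambda\ge1$ and $\theta\in(0,1)$. If $n\delta(\theta)\le2\Lambda$, then $W(\theta)u(\theta)\le(1+2\Lambda)^\beta$. Otherwise choose an interval $J\subset(0,1)$ of length $\Lambda/n$ that contains $\theta$. On $J$ we have $\delta\ge\delta(\theta)/2$, so $J\subseteq I_{\rho/2}$ and $W\ge2^{-\beta}W(\theta)$. By (B.3), (B.4) and $W\le(2n)^\beta$,
$$
W(\theta)u(\theta)\le C_2(U+1)/\Lambda+C_2\Lambda^\beta ,
$$
where $C_2\ge1$ does not depend on $\Lambda$. Taking $\Lambda=2C_2$ gives $U\le C$. Since $W\ge cn^\beta$ on $I_\rho$, the upper bound follows.

**Step 4 (lower bound).** Put $q=\lceil\beta\rceil$, $M=n+2q+2$ and $\theta=(1-\cos\varphi)/2$. For a small constant $c_0$ define
$$
f(\theta)=c_0M^{-\beta}\sin^{2q+1}\varphi\,\cos M\varphi .
$$
Since $d\theta=\frac12\sin\varphi\,d\varphi$, the function $f$ is orthogonal on $(0,1)$ to all polynomials of degree at most $n-1$.

Each application of $d/d\theta=(2/\sin\varphi)\,d/d\varphi$ costs a factor $CM$ and at most two powers of $\sin\varphi$. Hence $\|f^{(l)}\|_\infty\le Cc_0M^{l-\beta}$ for $l\le q$. On an interval of length $h$, the Taylor polynomial of degree $q-1$ therefore has error at most
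$$
Cc_0M^{-\beta}\min\{(hM)^q,(hM)^{q-1}\}\le Cc_0h^\beta .
$$
Let $P_j(\theta)=\theta$ for all $j$, and let $Q$ differ only in $Q_1=\theta+f$. The function $f$ vanishes at $0$ and $1$. For small $c_0$, both models lie in $\mathcal M_n$ and are $(\beta,L)$-regular on $(0,1)$. Orthogonality gives $P\sim Q$. For large $n$, $\sup_{I_\rho}|f|\ge cn^{-\beta}$. ∎

## C Proof of the minimax rate

We prove Theorem 4.2. For the upper bound we may assume that $N$ exceeds a constant, because $\Delta/n\le1$ and $n\le N^{2/3}$. Then $K\le Cn\log N\le N$ and $t^2\le Cn\log N/N$.

**Step 1 (the true model is accepted).** By Chebyshev's inequality, a block mean misses $\mathbb E_Pf$ by more than $t(\mathbb E_Pf^2)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K/8}\le1/(N|\mathcal F|)$. Again by Hoeffding's inequality, condition 2 fails with probability at most $2(n+1)N^{-4}\le1/N$.

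So $P$ is accepted with probability at least $1-2/N$. Work on this event and put $Q=\widehat P$, which is then accepted as well.

**Step 2 (sampling error of the steps).** Use Section B.3 with any $\ell_0\in[1,n]$, and put $V=e^{n/\ell_0^2}$. The function $f=H_{a,\kappa}-\mathbf 1\{y_+>a\}$ belongs to $\mathcal F$. Since both models are accepted,
$$
|\mathbb E_PH_{a,\kappa}-\mathbb E_QH_{a,\kappa}|\le2t'+2t\,(\mathbb E_Pf^2+\mathbb E_Qf^2)^{1/2}. \tag{C.1}
$$
Under $Q$, given the true score $s$, write $b=b_\kappa(a)$ and
$$
f=\big(H_{a,\kappa}-\mathbf 1\{s>b\}\big)+\big(\mathbf 1\{s>b\}-\mathbf 1\{s>a\}\big)+\big(\mathbf 1\{s>a\}-\mathbf 1\{Y_+>a\}\big).
$$
We bound the conditional second moments of the three terms.

- The first is at most $CV\psi_a(s-b)$, by Proposition 3.6(iii).
- The second vanishes unless $|s-a|\le D(a)/4$, which implies $|s-a|\le D(s)/2$. Its integral over $a$ is at most $D(s)$.
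- The third has integral over $a$ equal to $\mathbb E[\,|Y_+-s|\mid s]\le\sqrt n$.

Under $P$ the same decomposition holds with $b=a$. By Lemma B.1(a) and (b), $\mathbb E_Pf^2+\mathbb E_Qf^2$ is bounded by a measurable function of $a$ whose integral is at most
$$
C\big(V(\ell_0+\sqrt T)+T+\sqrt n\big)\le CV(\ell_0+T).
$$
Here we used $\sqrt n\le\ell_0V$.

**Step 3 (upper bound).** Insert (C.1) into Lemma B.1(c), integrate over $a$, and apply Cauchy–Schwarz:
$$
T\le C\Big(\ell_0+\sqrt T+nt'+t\sqrt{nV(\ell_0+T)}\Big).
$$
Hence $\Delta(P,Q)\le3T\le C(\ell_0+nt'+nt^2V)$. Adding the contribution $2n/N$ of the event that $P$ is not accepted,
$$
\mathbb E\,\Delta(\widehat P,P)\le C\Big(\ell_0+n\sqrt{\frac{\log N}N}+\frac{n^2\log N}N\,e^{n/\ell_0^2}\Big).
$$
Put $\eta'=\eta/(3/2+\eta)$, so that $n^{3/2}/N\le N^{-\eta'}$. Take $\ell_0=1+\sqrt{2n/(\eta'\log N)}$. If this exceeds $n$, the claim follows from $\Delta\le n$.

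Otherwise $e^{n/\ell_0^2}\le N^{\eta'/2}$. The last two terms are then at most $\sqrt n\,N^{-1/6}\sqrt{\log N}$ and $\sqrt n\,N^{-\eta'/2}\log N$. Both are at most $C_\eta\sqrt{n/\log N}$. Dividing by $n$ gives the upper bound.

**Step 4 (lower bound).** Suppose two models have $N$-sample laws within total variation $1/2$. By Le Cam's two-point argument, every estimator has expected loss at least one quarter of their $\Delta$-distance under one of them.

Lemma B.2 with $m=n$ and $h=1$ therefore gives $\mathfrak R_{n,N}\ge1/(8n)$. Now let $m=\lceil\log_2N\rceil+1$. If $m>n$, then $1/\sqrt{n\log N}\le C/n$ and the proof is complete. Otherwise take $h^2=m/(4en)$. Then
$$
d_{\mathrm{TV}}(\mathcal L_{P^+},\mathcal L_{P^-})^2\le\sum_{l>m}\Big(\frac{enh^2}l\Big)^l\le4^{-m}\le\frac1{4N^2}.
$$
So the $N$-sample laws are within $1/2$, and
$$
\mathfrak R_{n,N}\ge\frac h{4(m+1)}\ge\frac c{\sqrt{n\log N}} .\qquad∎
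$$
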